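\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\eu}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}

\title{Improved Random-Order Guarantees for Bipartite Stochastic Matching
via New Dependent Rounding Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic matching with patience constraints, edges exist independently with known probabilities, and each vertex limits how many of its edges may be probed. Brubach, Grammel, Ma, MacRury and Srinivasan obtain a $1-1/\eu$ fraction of the standard LP value on bipartite graphs in which one side has unit patience. They apply dependent rounding and then choose the order of the probes. We ask whether a different rounding makes it unnecessary to choose the order, and show that it does. We construct a bipartite rounding that preserves marginals and degrees and is strongly Rayleigh at every vertex. With it, attenuated greedy probing attains $1-1/\eu$ on these graphs when the edges arrive in uniformly random order. This is optimal against the LP, and a polynomial-time variant attains $1-1/\eu-\eps$. The usual negative correlation property does not suffice: under it, random-order contention resolution for rank-1 matroids cannot guarantee $0.597$, which answers a question of Brubach et al., and the best guarantee of non-adaptive attenuation is exactly $0.5736\ldots$. Finally, using a second rounding on one side only, we give a polynomial-time $0.442$-approximate random-order algorithm for all bipartite graphs and all patience values, improving the random-order guarantee of $0.395$ due to Pollner et al.
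\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of stochastic matching is a weighted graph in which each edge $e$ is \emph{active} with a known probability $p_e$, independently of the others. An algorithm learns whether an edge is active only by \emph{probing} it. It may probe an edge only while both endpoints are unmatched, and it must keep every probed edge that is active. Each vertex $v$ has a \emph{patience} $t_v$, the number of probes that it tolerates. The goal is a matching of large expected weight.

Most algorithms for this problem solve the linear program (LP) of Bansal et al.~\cite{bansal}, which assigns each edge a probing probability $y_e$, and then round the solution. We study how the rounding interacts with the order of the probes.

\medskip\noindent\textbf{Random order.}
A \emph{random-order} algorithm knows the instance in advance but meets the edges once each, in a uniformly random order. It must probe or discard each edge on the spot. The best algorithms of this kind \cite{source,pollner} round the values $y_e$ independently. They lose value when a vertex runs out of patience.

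\medskip\noindent\textbf{Dependent rounding.}
On bipartite graphs, the procedure of Gandhi et al.~\cite{gkps} rounds $y$ to a set of edges that respects every patience constraint. Let $Z_e$ indicate that $e$ is rounded up and active. For every set $S$ of edges at a common vertex, these indicators satisfy the \emph{negative correlation} property
\begin{equation}\label{eq:nc}
\Pr[Z_e=b\text{ for all }e\in S]\le\prod_{e\in S}\Pr[Z_e=b],\qquad b\in\{0,1\}.
\end{equation}
Brubach, Grammel, Ma, MacRury and Srinivasan~\cite{source} apply this procedure to bipartite graphs with a \emph{unit-patience side}, meaning that all vertices on one side have patience $1$. The rounded graph is then a union of disjoint stars. Probing each star by decreasing weight earns a $1-1/\eu$ fraction of the LP value.

\medskip\noindent\textbf{The question.}
The same paper shows that a star with \emph{independent} edges needs no control of the order. It is enough to discard each edge with a fixed probability, which is called \emph{attenuation}, and to take the first active edge that remains. Brubach et al.\ leave open whether some random-order scheme reaches $1-1/\eu$ under \eqref{eq:nc}. Their question fixes the correlation and looks for a better scheme. We fix the scheme and look for a better rounding:
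\begin{quote}
\emph{Is there a bipartite dependent rounding under which attenuation in random order keeps the $1-1/\eu$ guarantee that it has for independent edges?}
\end{quote}

\subsection{Summary of Results}

The answer is yes. A random $0/1$ vector is \emph{strongly Rayleigh} if its generating polynomial has no zero whose coordinates all lie in the open upper half-plane. This property implies negative association~\cite{bbl}, and hence \eqref{eq:nc}.

\begin{result}\label{res:round}
A dependent rounding for bipartite graphs that preserves all marginals, rounds every fractional degree to its floor or ceiling, and is \textbf{strongly Rayleigh} on the edges at every vertex. It can be sampled approximately in polynomial time.
\end{result}

Gandhi et al.~\cite{gkps} prove the first two properties together with \eqref{eq:nc}, and their procedure samples exactly. Strongly Rayleigh roundings were known for a single star~\cite{bj}. The roundings of Harris~\cite{harris} strengthen \eqref{eq:nc} in a different way, and constrain the degrees on one side only.

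\begin{result}\label{res:unit}
A $(1-1/\eu)\approx\mathbf{0.632}$-approximate \emph{random-order} probing algorithm for bipartite graphs with a unit-patience side. It uses non-adaptive attenuation and matches every edge with $1-1/\eu$ times its LP probability. A polynomial-time variant is $(1-1/\eu-\eps)$-approximate.
\end{result}

No algorithm beats $1-1/\eu$ against the LP on these graphs, even if it chooses the order. So random order costs nothing here in the worst case. The earlier algorithms with this ratio \cite{source,dgm} choose the order of the probes at each vertex. In random order, the rounding of Gandhi et al.\ gives $1/2$ (see \cite{bssx,source}). The difficulty lies in finite patience on the second side; without it, the unit-patience vertices could pick their edges independently.

Our next result shows that a property stronger than \eqref{eq:nc} is needed.

\begin{result}\label{res:nc}
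Under \eqref{eq:nc} alone, random-order contention resolution schemes for rank-1 matroids cannot guarantee a balancedness above $\frac{2\eu-1}{2\eu+2}<\mathbf{0.597}$, even if they know the joint distribution. For non-adaptive attenuation schemes that know the distribution, the best guarantee is exactly the root $c^*=\mathbf{0.5736\ldots}$ of $1-c=\eu^{-2(1-c)}$.
\end{result}

This answers the question of \cite{source} in the negative and improves the known guarantee of $1/2$~\cite{bssx}. It also separates random order from chosen order under \eqref{eq:nc}, since $1-1/\eu$ is attainable in the latter~\cite{source}. We do not determine the optimal constant for unrestricted schemes, which lies between the two values above. For offline schemes under stronger forms of negative dependence, see Qiu and Singla~\cite{qs}.

Finally, we drop the unit-patience assumption.

\begin{result}\label{res:bip}
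A polynomial-time $\mathbf{0.442}$-approximate \emph{random-order} probing algorithm for bipartite graphs with arbitrary patience. It is $\mathbf{0.468}$-approximate if every vertex on one side has patience $1$ or $\infty$.
\end{result}

The best previous random-order guarantees on bipartite graphs are due to Pollner et al.~\cite{pollner}. They obtain $\mathbf{0.395}$ with patience constraints on both sides, and $\mathbf{0.426}$ with patience constraints on one side. These bounds, like the $\mathbf{0.382}$ of \cite{source}, need every patience to be at least $2$ \cite[footnote~2]{dgm}. Result~\ref{res:bip} allows patience $1$, and it exceeds the $\mathbf{0.432}$ that \cite{source} obtains with no patience constraints at all. The bounds $0.382$, $0.395$ and $0.432$ also cover non-bipartite graphs, which ours do not.

No random-order algorithm beats $1/2$ against the LP~\cite{mmg}. When the order can be chosen, Derakhshan et al.~\cite{dgm} reach $0.58$ on bipartite graphs by using a stronger relaxation.

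\subsection{Description of Techniques}

\noindent\textbf{Maximum-entropy rounding.}
We sample a subgraph with prescribed degrees, with probability proportional to a product of edge weights. We tune the weights to obtain the right marginals. Maximum-entropy matchings were used for rounding by Asadpour and Saberi~\cite{as}. The point needed here is that the law at each vertex is strongly Rayleigh for every choice of weights. The proof uses standard operations on stable polynomials, in the spirit of the work of Heilmann and Lieb~\cite{hl}, Wagner~\cite{wagner09} and Gurvits~\cite{gurvits} on degree-constrained subgraphs.

\medskip\noindent\textbf{Attenuation at a fixed point.}
An example in \cite{source} shows that attenuation factors depending only on the marginals cannot beat $1/2$. We let them depend on the joint law. As in \cite{bssx,efgt}, we choose them so that no edge exceeds its target probability. A vertex then stays unmatched with probability at least $1/\eu$, as in the single-threshold rule of Ehsani et al.~\cite{ehks}. The strongly Rayleigh property does the rest. It makes the probability of being unmatched log-concave in time, and it ensures that conditioning on an edge being active does not hurt that edge.

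\medskip\noindent\textbf{Why negative correlation is too weak.}
Under \eqref{eq:nc}, a rare element can have exactly one competitor almost every time that it is active, while the competitors are otherwise independent. To protect the rare element, a scheme must sometimes discard the first active element that it sees. But independent elements reach $1-1/\eu$ only if it almost never does so.

\medskip\noindent\textbf{Rounding on one side.}
For Result~\ref{res:bip}, each vertex on one side rounds its own edges and makes offers within its patience. It uses the fact that an extreme point of a one-vertex LP has at most two fractional coordinates, which was also used by Epstein and Ma~\cite{em}. The offers reaching a vertex on the other side are independent, and their total rate is only $1-1/\eu$ times the LP rate. That vertex therefore seldom runs out of patience. Offers with simulated probes appear in \cite{gks,bm,dgm}, and exponential attenuation comes from Lee and Singla~\cite{ls}.

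\subsection{Roadmap}
Section~\ref{sec:prelim} fixes notation and states the known facts that we use. Section~\ref{sec:round} constructs the rounding, and Section~\ref{sec:unit} applies it to graphs with a unit-patience side. Section~\ref{sec:nc} treats negative correlation. Section~\ref{sec:bip} treats all bipartite graphs and can be read directly after Section~\ref{sec:prelim}.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a simple bipartite graph with sides $V_1$ and $V_2$. The weights are $w_e\ge0$ and the patience values are $t_v\in\{1,2,\dots\}\cup\{\infty\}$. We write $\delta(v)$ for the edges at $v$, $N(v)$ for the neighbors of $v$, and $y(S)=\sum_{e\in S}y_e$. The bit $P_e$ indicates that $e$ is active. With $z_e:=p_ey_e$, the relaxation is
\begin{equation}\label{eq:lp}
\LP:=\max\Big\{\sum_{e\in E}w_ez_e:\ y\in[0,1]^E,\ \ z(\delta(v))\le1\text{ and }y(\delta(v))\le t_v\text{ for all }v\in V\Big\}.
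\end{equation}

\begin{lemma}[Bansal et al.~\cite{bansal}]
No probing algorithm has expected weight above $\LP$.
\end{lemma}

An algorithm is thus $c$-approximate if, given an optimal $y$, it matches each edge $e$ with probability at least $cz_e$. We delete all edges with $z_e=0$.

We model the random order by independent uniform arrival times $\pi(e)\in[0,1]$. An algorithm can generate these itself, by sorting $|E|$ uniform samples and assigning them to the edges as they arrive. As usual, flipping a coin with an explicit bias such as $\eu^{-x}$ counts as one step.

\begin{definition}
Let $(Z_i)_{i\in N}$ be a random $0/1$ vector on a finite set $N$, with marginals $z_i>0$ and $\sum_iz_i\le1$. A \emph{random-order contention resolution scheme} for the rank-1 matroid knows the law of $Z$. It sees the pairs $(i,Z_i)$ in an independent uniformly random order, and may select one element with $Z_i=1$ at the time of its arrival. It is \emph{$c$-balanced} if it selects each $i$ with probability at least $cz_i$.

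A (non-adaptive) \emph{attenuation scheme} is given by a vector $a\in[0,1]^N$, which may depend on the law of $Z$. It draws independent bits $A_i$ with means $a_i$ and selects the first element with $Z_iA_i=1$.
\end{definition}

\begin{definition}
A polynomial is \emph{stable} if it is identically zero, or if it is nonzero whenever all of its variables have positive imaginary part. A random $0/1$ vector $Z$ is \emph{strongly Rayleigh} if its generating polynomial $g(x)=\bE\prod_ix_i^{Z_i}$ is stable.
\end{definition}

\begin{lemma}[see {\cite[Section~2]{wagner11}}]\label{lem:closure}
Stability is preserved by products, by partial derivatives, by substitutions $x_i\mapsto\alpha+\beta x_i$ with $\alpha\in\bR$ and $\beta\ge0$, and by coefficientwise limits of polynomials of bounded degree.
\end{lemma}

In particular, the elementary symmetric polynomial $\sigma_d(x_1,\dots,x_k)$ is stable. Up to a constant, it is obtained from $\prod_i(s+x_i)$ by differentiating $k-d$ times in $s$ and setting $s=0$. The next facts are also standard; part (a) is a case of the Lieb--Sokal lemma~\cite{liebsokal}.

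\begin{lemma}\label{lem:logder}
\emph{(a)} If $f$ is stable and $x_0$ is a new variable, then $x_0f-\partial_if$ is stable.

\emph{(b)} Let $Z$ be strongly Rayleigh with generating polynomial $g$ and marginals $z$. On $(0,1]^N$, each ratio $\partial_ig/g$ is non-increasing in every coordinate. In particular, $\partial_ig\ge z_ig$ there.
\end{lemma}

\begin{proof}
Let $f\not\equiv0$ be stable, and let all coordinates of $x$ have positive imaginary part. As a polynomial in $x_i$ alone, $f$ has all of its roots $r$ in the closed lower half-plane. Hence $\partial_if/f=\sum_r(x_i-r)^{-1}$ has imaginary part at most $0$. It cannot equal $x_0$ when $\operatorname{Im}x_0>0$, which proves (a).

For (b), fix $x\in(0,1]^N$, so that $g(x)>0$. Add $s\sqrt{-1}$ to $x_j$, for a small $s>0$. By the previous paragraph and continuity, $\partial_ig/g$ has imaginary part at most $0$ at the new point. This imaginary part equals $s\,\partial_j(\partial_ig/g)(x)+O(s^2)$, so $\partial_j(\partial_ig/g)(x)\le0$. Finally, the ratio equals $z_i$ at the all-ones vector $\one$.
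\end{proof}

The last fact is the Poisson limit of a theorem of Hoeffding~\cite{hoeffding}. It was used for stochastic matching by Baveja et al.~\cite{baveja}.

\begin{lemma}\label{lem:hoeffding}
Let $B$ be a sum of independent Bernoulli variables, and let $n\ge\bE B$ be an integer. Then $\Pr[B>n]\le\Pr[\Pois(\bE B)>n]$.
\end{lemma}

\section{Algorithm and Analysis for Result~\ref{res:round}}\label{sec:round}

\begin{theorem}[corresponds to Result~\ref{res:round}]\label{thm:round}
For every bipartite graph $G$ and every $y\in[0,1]^E$, there is a random $Y\in\{0,1\}^E$ such that
\begin{enumerate}
\item[\emph{(P1)}] $\Pr[Y_e=1]=y_e$ for every edge $e$;
\item[\emph{(P2)}] $\lfloor y(\delta(v))\rfloor\le Y(\delta(v))\le\lceil y(\delta(v))\rceil$ for every vertex $v$, with probability $1$;
\item[\emph{(P3)}] $(Y_e)_{e\in\delta(v)}$ is strongly Rayleigh for every vertex $v$.
\end{enumerate}
Moreover, given $\eta>0$, one can sample a vector satisfying \emph{(P2)} in time polynomial in the input size and $1/\eta$, with the following guarantee. Its law is within total variation distance $\eta$ of a mixture of laws, each of which satisfies \emph{(P2)} and \emph{(P3)} and has all marginals within $\eta$ of $y$.
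\end{theorem}

\subsection{Description of the Rounding}

We first make all fractional degrees integral. Add a vertex $u^*$ to $V_1$ and a vertex $v^*$ to $V_2$. Join each original vertex $r$ to the new vertex on the opposite side, by an edge of value $\lceil y(\delta(r))\rceil-y(\delta(r))$. Then join $u^*$ to $v^*$ by an edge whose value in $[0,1)$ makes the degree of $u^*$ integral. The two sides have the same total degree, so the degree of $v^*$ is integral too.

Restricting a rounding of the larger graph to the original edges preserves (P1) and (P2), provided that we omit new edges of value $0$. It preserves (P3) because it sets some variables to $1$. We may therefore assume that $d_r:=y(\delta(r))$ is an integer for every vertex $r$.

Let $\cF$ be the family of sets $S\subseteq E$ with $|S\cap\delta(r)|=d_r$ for all $r$. The incidence matrix of a bipartite graph is totally unimodular, so $y$ is a convex combination of indicator vectors of sets in $\cF$. For $\theta\in\bR^E$, define a law on $\cF$ by
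\[
\mu_\theta(S)\propto\exp(\theta(S)).
\]
Our rounding is a limit of such laws. Each of them satisfies (P2).

\subsection{Analysis of the Rounding}

\begin{lemma}\label{lem:stable}
The law $\mu_\theta$ satisfies \emph{(P3)} for every $\theta\in\bR^E$.
\end{lemma}

\begin{proof}
By symmetry, consider $v\in V_2$. Put $\lambda_e=\exp(\theta_e)$, take one variable $\xi_u$ for each $u\in V_1$, and let
\[
H(\xi):=\prod_{r\in V_2\setminus\{v\}}\sigma_{d_r}\big((\lambda_{ur}\xi_u)_{u\in N(r)}\big).
\]
This polynomial is stable. It enumerates the ways in which the vertices of $V_2\setminus\{v\}$ can choose their edges, and the exponent of $\xi_u$ records the resulting degree of $u$.

Let $U=\{u\in N(v):d_u\ge1\}$. For $T\subseteq U$, let $H_T$ be the coefficient in $H$ of
\[
\prod_{u\in T}\xi_u^{d_u-1}\prod_{u\in V_1\setminus T}\xi_u^{d_u}.
\]
Since $H$ is homogeneous of degree $\sum_{u\in V_1}d_u-d_v$, we have $H_T=0$ unless $|T|=d_v$. The sets in $\cF$ that join $v$ to exactly $T$ have total weight $H_T\prod_{u\in T}\lambda_{uv}$. So the generating polynomial at $v$ is proportional to
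\[
Q(x):=\sum_{T\subseteq U}H_T\prod_{u\in T}\lambda_{uv}x_u.
\]

Write $\partial_u$ for $\partial/\partial\xi_u$. By Lemmas~\ref{lem:closure} and~\ref{lem:logder}(a), the following polynomial in $x$ is stable:
\[
\Big[\prod_{u\in U}(d_u\lambda_{uv}x_u-\partial_u)\prod_{u\in U}\partial_u^{d_u-1}\prod_{u\in V_1\setminus U}\partial_u^{d_u}\,H\Big]_{\xi=0}.
\]
Expanding the first product, it equals
\[
\sum_{T\subseteq U}(-1)^{|U|-|T|}H_T\prod_{u\in T}\big(d_u\lambda_{uv}x_u\,(d_u-1)!\big)\prod_{u\in V_1\setminus T}d_u!
\;=\;(-1)^{|U|-d_v}\Big(\prod_{u\in V_1}d_u!\Big)Q(x).
\]
Hence $Q$ is stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $m=|E|$ and
\[
\phi(\theta):=\ln\sum_{S\in\cF}\exp(\theta(S))-\theta\cdot y.
\]
We have $\phi(0)\le m$. Also $\phi\ge0$, because $\theta\cdot y\le\max_{S\in\cF}\theta(S)$. The gradient $\nabla\phi(\theta)$ is the marginal vector of $\mu_\theta$ minus $y$. The Hessian is the covariance matrix of $\mu_\theta$, so its norm is at most $m$.

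Start at $\theta=0$ and repeat the following step. Take a vector $\hat g\in[-1,1]^E$ with $\|\hat g-\nabla\phi(\theta)\|_2\le\eta/4$. If $\|\hat g\|_2\le3\eta/4$, stop. Otherwise replace $\theta$ by $\theta-\hat g/m$. In the second case $\|\nabla\phi(\theta)\|_2\ge\eta/2$, so $\phi$ decreases by at least
\[
\frac{\nabla\phi\cdot\hat g}{m}-\frac{\|\hat g\|_2^2}{2m}
=\frac{\|\nabla\phi\|_2^2-\|\hat g-\nabla\phi\|_2^2}{2m}\ge\frac{3\eta^2}{32m}.
\]
The procedure therefore stops after $O(m^2/\eta^2)$ steps. At that point all marginals of $\mu_\theta$ are within $\eta$ of $y$.

Now let $\eta\to0$ and take a convergent subsequence of the resulting laws on the finite set $\cF$. The limit satisfies (P1) and (P2). It satisfies (P3) by Lemmas~\ref{lem:stable} and~\ref{lem:closure}.

For the running time, we use the approximation scheme for permanents of nonnegative matrices due to Jerrum, Sinclair and Vigoda~\cite{jsv}. By self-reducibility, it lets one sample a perfect matching of a bipartite graph with probability proportional to the product of given nonnegative edge weights. The error is at most $\eta'$ in total variation, and the time is polynomial in the input size and $1/\eta'$.

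Sampling from $\mu_\theta$ reduces to this task by a standard gadget. Replace each vertex $r$ by nodes $(r,e)$ for $e\in\delta(r)$, and by $|\delta(r)|-d_r$ filler nodes joined to all of these with weight $1$. For each $e=uv$, join $(u,e)$ to $(v,e)$ with weight $\exp(\theta_e)$. The new graph is bipartite, and every $S\in\cF$ corresponds to the same number of its perfect matchings.

Each step changes $\theta$ by at most $1/m$ per coordinate, so polynomially many bits suffice for the weights. We obtain each $\hat g$ by averaging polynomially many samples. We take enough that, with probability at least $1-\eta/2$, all estimates in the first $O(m^2/\eta^2)$ steps are accurate. Finally we draw one sample from $\mu_\theta$ with error at most $\eta/2$. If the step bound is exceeded or the sampler fails, we output a fixed member of $\cF$.
\end{proof}

\section{Algorithm and Analysis for Result~\ref{res:unit}}\label{sec:unit}

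\subsection{Attenuation on a Single Star}

Let $Z$ be an input to rank-1 contention resolution, with generating polynomial $g$. For $a\in[0,1]^N$, let $I_i(a)$ be the probability, given $Z_i=1$, that no $j\ne i$ with $Z_jA_j=1$ arrives before $i$. Conditioning on the arrival time of $i$ gives
\begin{equation}\label{eq:I}
I_i(a)=\frac1{z_i}\int_0^1\partial_ig(\one-sa)\,ds.
\end{equation}
The attenuation scheme selects $i$ with probability $z_ia_iI_i(a)$. It selects nothing with probability $g(\one-a)$.

\begin{lemma}\label{lem:fixed}
For every law of $Z$ and every $c\in(0,1)$, there is a vector $a$ such that $g(\one-a)\ge1-c$ and each $i$ is selected with probability $z_i\min\{c,I_i(a)\}$.
\end{lemma}

\begin{proof}
Each $I_i$ is continuous, and $I_i\ge1/|N|$ because $i$ may arrive first. By Brouwer's theorem there is an $a\in[0,1]^N$ with $a_i=\min\{1,c/I_i(a)\}$ for all $i$. This gives the stated selection probabilities. They sum to at most $c\sum_iz_i\le c$, so $g(\one-a)\ge1-c$.
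\end{proof}

\begin{lemma}\label{lem:star}
If $Z$ is strongly Rayleigh, then some attenuation scheme selects each $i$ with probability exactly $(1-1/\eu)z_i$.
\end{lemma}

\begin{proof}
Take $a$ from Lemma~\ref{lem:fixed} with $c=1-1/\eu$, and let $\psi(s)=\ln g(\one-sa)$. Then $\psi(0)=0$ and $\psi(1)\ge-1$. For $s<1$,
\[
\psi'(s)=-\sum_ja_j\,\frac{\partial_jg}{g}(\one-sa),
\]
which is non-increasing in $s$ by Lemma~\ref{lem:logder}(b). So $\psi$ is concave, and $\psi(s)\ge-s$ on $[0,1]$. By \eqref{eq:I} and Lemma~\ref{lem:logder}(b),
\[
I_i(a)\ge\int_0^1g(\one-sa)\,ds\ge\int_0^1\eu^{-s}\,ds=c.\qedhere
\]
\end{proof}

\subsection{The Probing Algorithm}

Assume that $t_u=1$ for all $u\in V_1$, and let $y$ be feasible for \eqref{eq:lp}.

\medskip\noindent\textbf{Description of algorithm.}
Draw $Y$ from Theorem~\ref{thm:round}, and put $Z_e=Y_eP_e$. For $v\in V_2$, the generating polynomial of $(Z_e)_{e\in\delta(v)}$ arises from that of $(Y_e)_{e\in\delta(v)}$ by the substitutions $x_e\mapsto1-p_e+p_ex_e$. It is therefore stable. Take $(a_e)_{e\in\delta(v)}$ from Lemma~\ref{lem:star} and draw the bits $A_e$. When an edge $e\in\delta(v)$ arrives, probe it if $Y_e=A_e=1$ and $v$ is unmatched.

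\medskip\noindent\textbf{Polynomial-time variant.}
To avoid computing a fixed point, we use the decreasing thresholds of \cite{ehks,ls}. Take an optimal $y$, and draw $Y$ with the sampler of Theorem~\ref{thm:round}. For $v\in V_2$, let
\[
W_v:=\sum_{e\in\delta(v)}w_ez_e,\qquad h_v(s):=W_v(1-\eu^{s-1}).
\]
Probe an arriving edge $e\in\delta(v)$ if $Y_e=1$, $w_e\ge h_v(\pi(e))$, and $v$ is unmatched.

\begin{theorem}[corresponds to Result~\ref{res:unit}]\label{thm:unit}
On a bipartite graph with a unit-patience side, the first algorithm matches every edge $e$ with probability $(1-1/\eu)z_e$. With $\eta=\eps/(2|E|)$, the variant runs in time polynomial in the input size and $1/\eps$, and has expected weight at least $(1-1/\eu-\eps)\LP$. No probing algorithm guarantees more than $(1-1/\eu)\LP$ on all such graphs.
\end{theorem}

\begin{proof}
By (P2), each $v\in V_2$ has at most $t_v$ rounded edges and each $u\in V_1$ has at most one. So all probes of both algorithms are legal. The first algorithm matches $v$ along its first edge with $Z_eA_e=1$, and Lemma~\ref{lem:star} gives its guarantee.

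For the variant, suppose first that $Y$ satisfies (P2) and (P3) and has marginals $\hat y$ within $\eta$ of $y$. Fix $v\in V_2$, write $h=h_v$, and let $g$ be the generating polynomial of $(Y_eP_e)_{e\in\delta(v)}$. Let $\alpha_e(s)$ be the length of $\{s'\in[0,s]:w_e\ge h(s')\}$. Then $v$ is unmatched at time $s$ with probability $R(s):=g(\one-\alpha(s))$.

At a time $s<1$ with $w_e\ge h(s)$, the edge $e$ is matched with density
\[
\partial_eg(\one-\alpha(s))\ge p_e\hat y_eR(s),
\]
by Lemma~\ref{lem:logder}(b). Over all such edges, these densities sum to $-R'(s)$. Put $\kappa_v=\eta\sum_{e\in\delta(v)}w_ep_e$. Since $z(\delta(v))\le1$,
\[
\sum_{e\in\delta(v)}p_e\hat y_e(w_e-h(s))^+\ge W_v-h(s)-\kappa_v=-h'(s)-\kappa_v.
\]
Split the weight of an edge matched at time $s$ into $h(s)$ and $w_e-h(s)$. The expected weight at $v$ is then at least
\[
\int_0^1\big(-h(s)R'(s)-h'(s)R(s)\big)\,ds-\kappa_v=h(0)-\kappa_v=(1-1/\eu)W_v-\kappa_v.
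\]

Probing a single edge is LP-feasible, so $w_ep_e\le\LP$ for all $e$. Hence $\sum_v\kappa_v\le\eta|E|\LP$. The same bound on the loss holds for a mixture of such laws. Given any $Y$, the expected weight lies between $0$ and $\sum_ew_ep_e\le|E|\LP$. So the sampling error costs at most another $\eta|E|\LP$.

For the upper bound, take a star with $n$ unit-weight edges, $p_e=1/n$, and patience $n$ at the center. Then $\LP=1$, while some edge is active with probability only $1-(1-1/n)^n\to1-1/\eu$.
\end{proof}

\section{Example and Analysis for Result~\ref{res:nc}}\label{sec:nc}

Recall that $c^*=0.5736\ldots$ solves $1-c=\eu^{-2(1-c)}$. In this section, \eqref{eq:nc} is required for all $S\subseteq N$.

\begin{theorem}[corresponds to Result~\ref{res:nc}]\label{thm:nc}
Consider inputs to rank-1 contention resolution that satisfy \eqref{eq:nc}.
\begin{enumerate}
\item[\emph{(a)}] Every such input has a $c^*$-balanced attenuation scheme.
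\item[\emph{(b)}] For $c>c^*$, some such input has no $c$-balanced attenuation scheme.
\item[\emph{(c)}] For $c>\frac{2\eu-1}{2\eu+2}$, some such input has no $c$-balanced random-order scheme of any kind.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Take $a$ from Lemma~\ref{lem:fixed} with $c=c^*$, and let $M=\sum_ia_iz_i$. Apply \eqref{eq:nc} with $b=0$ to the set $\{i:A_i=1\}$, and average over $A$. This gives
\[
\eu^{-2(1-c^*)}=1-c^*\le g(\one-a)\le\prod_i(1-a_iz_i)\le\eu^{-M},
\]
so $M\le2(1-c^*)$. By \eqref{eq:nc} with $b=1$, we have $\Pr[Z_j=1\mid Z_i=1]\le z_j$ for $j\ne i$. Since $j$ precedes $i$ with probability $1/2$, a union bound gives $I_i(a)\ge1-M/2\ge c^*$.
\end{proof}

Both upper bounds use the following input. When element $0$ is active, it looks like the example that \cite{source} uses against correlation-agnostic schemes. Otherwise it is a product distribution.

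\begin{example}\label{ex}
Let $N=\{0,1,\dots,n\}$ and $z=1/(n+1)$. Element $0$ is active with probability $z$.
\begin{itemize}
\item If $Z_0=1$, draw $J$ uniformly from $N$. The active set is $\{0,J\}$.
\item If $Z_0=0$, the elements $1,\dots,n$ are active independently with probability $z$.
\end{itemize}
\end{example}

Given either value of $Z_0$, the vector $(Z_1,\dots,Z_n)$ has all marginals equal to $z$ and satisfies \eqref{eq:nc}. Indeed, given $Z_0=1$, no two of these elements are both active, and any $k$ of them are all inactive with probability $1-kz\le(1-z)^k$. The whole vector then satisfies \eqref{eq:nc}: if $0\notin S$, average over $Z_0$, and if $0\in S$, multiply by $\Pr[Z_0=b]$.

\begin{proof}[Proof of (b)]
Suppose that for every $n$ some attenuation scheme is $c$-balanced on Example~\ref{ex}. Let $\bar a$ be the average of $a_1,\dots,a_n$. Given $Z_0=1$, element $0$ is blocked with probability $nz\bar a/2$. Hence
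\[
c\le1-nz\bar a/2.
\]
The probability that none of $1,\dots,n$ is selected is at least $(1-z)\prod_{i\ge1}(1-a_iz)$. Since $1-a_iz\ge(1-z)^{a_i}$,
\[
cnz\le1-(1-z)^{1+n\bar a}.
\]
Let $n\to\infty$ along a subsequence on which $\bar a$ converges, say to $M$. Then $c\le\min\{1-M/2,\,1-\eu^{-M}\}$. One term decreases in $M$ and the other increases, and both equal $c^*$ at $M=2(1-c^*)$. So $c\le c^*$.
\end{proof}

\begin{proof}[Proof of (c)]
Suppose that for every $n$ some scheme is $c$-balanced on Example~\ref{ex}. Consider the run in which a uniformly random $i\in\{1,\dots,n\}$ is the only active element among $1,\dots,n$. Let $q$ be the probability that $i$ arrives before $0$ and is discarded. This probability is the same for both values of $Z_0$, because the scheme has not yet seen $Z_0$ when it decides.

If $Z_0=1$, then element $0$ can be selected only if $J=0$, or $J$ arrives after $0$, or $J$ arrives before $0$ and is discarded. Therefore
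\begin{equation}\label{eq:ub1}
c\le z+\tfrac12+q.
\end{equation}
If $Z_0=0$, then nothing is selected when no element is active, or when the only active element is discarded. Using $nz=1-z$,
\begin{equation}\label{eq:ub2}
cnz\le1-(1-z)\big[(1-z)^n+nz(1-z)^{n-1}q\big]=1-(1-z)^{n+1}(1+q).
\end{equation}
Substitute the bound on $q$ from \eqref{eq:ub1} into \eqref{eq:ub2} and let $n\to\infty$. We obtain $c\le1-(c+\frac12)/\eu$, that is, $c\le\frac{2\eu-1}{2\eu+2}$.
\end{proof}

\section{Algorithm and Analysis for Result~\ref{res:bip}}\label{sec:bip}

We now allow arbitrary patience on both sides. Theorem~\ref{thm:round} does not control the correlation between the edges at two different vertices, so we use another rounding. Let $y$ be feasible for \eqref{eq:lp}, and put $\gamma:=1-1/\eu$.

\subsection{Description of the Algorithm}

Vertices of $V_2$ \emph{offer} arriving edges, and vertices of $V_1$ decide whether to \emph{accept} them. An edge is probed if it is offered and accepted.

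If an offered edge $e$ is not accepted, the algorithm draws a private bit of mean $p_e$ and uses it in place of $P_e$. The decision to probe $e$ does not depend on $P_e$, and the true state of an unprobed edge is never used. So the run has the same law as if the algorithm read $P_e$ after every offer. We describe and analyze this equivalent version.

\medskip\noindent\textbf{Making offers.}
Fix $v\in V_2$. The vector $(y_e)_{e\in\delta(v)}$ lies in the polytope
\[
\Big\{y'\in[0,1]^{\delta(v)}:\ \sum_ey'_e\le t_v,\ \ \sum_ep_ey'_e\le1\Big\}.
\]
Write it as a convex combination of extreme points, which takes polynomial time, and sample one extreme point $y'$ accordingly.

The vector $y'$ has at most two fractional coordinates. If it has two, then both sum constraints are tight. In that case the two coordinates add up to $1$, because $t_v$ is an integer, and we put their edges in one \emph{group}. Every other edge in the support of $y'$ forms a group by itself. There are $\lceil\sum_ey'_e\rceil\le t_v$ groups. For a group $K$, let $\zeta_K=\sum_{e\in K}p_ey'_e$. Independently of all other vertices, $v$ acts as follows.
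\begin{enumerate}
\item Each group independently \emph{nominates} at most one of its edges, choosing $e$ with probability $y'_e$.
\item The vertex draws a deadline from the exponential distribution of rate $1-\sum_K\zeta_K$. The deadline is infinite if this rate is $0$.
\item A nominee of group $K$ that arrives at time $s$ is \emph{kept} with probability $\eu^{-\zeta_Ks}$. A kept nominee is offered if the deadline has not passed and no earlier offer of $v$ was active.
\end{enumerate}

\medskip\noindent\textbf{Accepting offers.}
Fix $u\in V_1$. It is convenient for $u$ to treat some failed probes as successes. If $t_u=\infty$, let $\bar p_f=p_f$ for all $f\in\delta(u)$. Otherwise raise the probabilities to values $\bar p_f\in[p_f,1]$ such that $\sum_f\bar p_fy_f=\min\{1,y(\delta(u))\}$. Put $\bar z_f=\bar p_fy_f$ and $\ell_f=y_f-\bar z_f$. In both cases,
\begin{equation}\label{eq:loads}
\sum_{f\in\delta(u)}\bar z_f\le1,\qquad\sum_{f\in\delta(u)}\ell_f\le t_u-1.
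\end{equation}
Let $\bar P_f$ be the maximum of $P_f$ and an independent bit, chosen so that $\bar P_f$ has mean $\bar p_f$. The vertex $u$ starts \emph{open} and acts as follows.
\begin{enumerate}
\item An offer $f$ made at time $s$ is \emph{considered} with probability $\exp(-\bar z_f(1-\eu^{-s}))$.
\item A considered offer is accepted if $u$ is open.
\item The vertex closes once it has accepted an offer with $\bar P_f=1$, or $t_u$ offers in total.
\end{enumerate}

All probes are legal. A vertex $v\in V_2$ makes at most $t_v$ offers and stops after an active one. A vertex $u\in V_1$ accepts at most $t_u$ offers and closes after an active one.

\subsection{Analysis of the Algorithm}

\begin{theorem}[corresponds to Result~\ref{res:bip}]\label{thm:bip}
Let $G$ be bipartite with arbitrary patience values, and let $y$ be feasible for \eqref{eq:lp}. The algorithm matches each edge $e=uv$, where $u\in V_1$, with probability at least
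\[
\eu^{-\gamma}\big(\gamma+\gamma^2/2\big)\,z_e\ge0.442\,z_e.
\]
If $t_u\in\{1,\infty\}$, the probability is at least $(1-\eu^{-\gamma})z_e\ge0.468\,z_e$.
\end{theorem}

We first compute the law of the offers.

\begin{lemma}\label{lem:offer}
Each edge $e$ is offered at time $s\in[0,1]$ with density $y_e\eu^{-s}$, independently of $P_e$.
\end{lemma}

\begin{proof}
Condition on $y'$, on $e$ being nominated by its group $K$, and on $\pi(e)=s$. Another group $K'$ has a kept, active nominee before time $s$ with probability
\[
\int_0^s\zeta_{K'}\eu^{-\zeta_{K'}s'}\,ds'=1-\eu^{-\zeta_{K'}s}.
\]
If the deadline exceeds $s$, then the earliest such nominee is offered. So $e$ is offered exactly when it is kept, the deadline exceeds $s$, and no other group has such a nominee. These events are independent and do not involve $P_e$. Their joint probability is
\[
\eu^{-\zeta_Ks}\cdot\eu^{-(1-\sum_{K'}\zeta_{K'})s}\cdot\prod_{K'\ne K}\eu^{-\zeta_{K'}s}=\eu^{-s}.
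\]
Finally, $e$ is nominated with probability $\bE y'_e=y_e$.
\end{proof}

From now on we measure time by $\tau=1-\eu^{-s}\in[0,\gamma]$. On this clock, each edge $f$ is offered with constant density $y_f$. For integers $n\ge1$, define
\[
F_n(x):=\Pr[\Pois(nx)>n],\qquad\rho(\tau):=\tau+\tau^2/3.
\]
Note that $\rho(\gamma)<0.8$.

\begin{lemma}\label{lem:accept}
Let $u\in V_1$ and $e\in\delta(u)$. If $t_u=n+1$ with $1\le n<\infty$, then $e$ is matched with probability at least
\[
z_e\int_0^\gamma\eu^{-\tau}\big(1-F_n(\rho(\tau))\big)\,d\tau.
\]
If $t_u\in\{1,\infty\}$, the same bound holds with $F_n$ replaced by $0$.
\end{lemma}

\begin{proof}
The offers of a vertex $v\in V_2$ depend only on random variables attached to $v$ and $\delta(v)$. The edges at $u$ lead to distinct vertices of $V_2$. Hence their offers, arrival times and states are independent across edges.

Suppose that $e$ is offered at time $\tau$. Then $u$ is open exactly when at most $t_u-1$ earlier offers were considered and none of them has $\bar P_f=1$. By Lemma~\ref{lem:offer}, an edge $f\in\delta(u)\setminus\{e\}$ is offered and considered before $\tau$ with probability $y_f(1-\eu^{-\bar z_f\tau})/\bar z_f$. This happens together with $\bar P_f=1$ with probability $1-\eu^{-\bar z_f\tau}$. Given that the latter event fails, $f$ is offered and considered before $\tau$ with probability
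\[
\beta_f:=\ell_f\,\frac{\eu^{\bar z_f\tau}-1}{\bar z_f}.
\]
Let $B_\tau$ be a sum of independent Bernoulli variables with means $\beta_f$, for $f\ne e$. The edge $e$ itself is considered with probability $\eu^{-\bar z_e\tau}$. By \eqref{eq:loads}, it is accepted with probability
\[
\Pr[B_\tau<t_u]\prod_{f\in\delta(u)}\eu^{-\bar z_f\tau}\ge\eu^{-\tau}\Pr[B_\tau<t_u].
\]
Being offered and accepted is independent of $P_e$. So $e$ is matched with probability at least $z_e\int_0^\gamma\eu^{-\tau}\Pr[B_\tau<t_u]\,d\tau$.

If $t_u=\infty$, we are done. If $t_u=1$, then every $\ell_f$ is $0$ by \eqref{eq:loads}, so $B_\tau=0$. Now let $t_u=n+1$ with $n\ge1$. For $0<x\le3/4$, comparing power series gives
\[
\frac{\eu^x-1}{x}\le1+\frac{x/2}{1-x/3}\le1+\frac{2x}{3}.
\]
Moreover $\ell_f\bar z_f\le y_f^2/4\le y_f/4$, and $y(\delta(u))\le n+1\le2n$. Therefore
\[
\bE B_\tau\le\tau\sum_f\ell_f+\frac{2\tau^2}{3}\sum_f\ell_f\bar z_f\le n\tau+\frac{n\tau^2}{3}=n\rho(\tau)<n.
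\]
Lemma~\ref{lem:hoeffding} now gives $\Pr[B_\tau>n]\le F_n(\rho(\tau))$.
\end{proof}

It remains to show that patience $2$ is the worst case for this bound. The inequality $F_n\le F_1$ can fail pointwise on our range, but it holds after integration.

\begin{lemma}\label{lem:poisson}
Let $D_n(x)=\int_0^xF_n(x')\,dx'$. Then $D_n(x)\le D_1(x)$ for all $n\ge1$ and all $x\in[0,0.8]$.
\end{lemma}

\begin{proof}
Let $n\ge2$ and $\Delta=D_n-D_1$. Since $F_n'(x)=\frac{n^{n+1}}{n!}(x\eu^{-x})^n$,
\[
\Delta''(x)=x\eu^{-x}\Big(\frac{n^{n+1}}{n!}(x\eu^{-x})^{n-1}-1\Big).
\]
The last factor starts at $-1$ and increases on $[0,1]$. So $\Delta$ is concave on an initial part of $[0,1]$ and convex on the rest. As $\Delta(0)=\Delta'(0)=0$, it is nonpositive on the concave part. Thus $\Delta(x_0)\le0$ for some $x_0\le1$ implies $\Delta\le0$ on $[0,x_0]$. It suffices to find one such $x_0\in[0.8,1]$.

Let $X\sim\Pois(nx)$. Differentiating in $x$ verifies the first equality in
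\begin{equation}\label{eq:D}
nD_n(x)=\bE(X-n-1)^+=nx-n-1+\sum_{j=0}^n(n+1-j)\Pr[X=j].
\end{equation}
For $n\le4$ we take $x_0=0.8$. Formula \eqref{eq:D} gives
\[
D_1(0.8)>0.058,\qquad D_2(0.8)<0.056,\qquad D_3(0.8)<0.050,\qquad D_4(0.8)<0.044.
\]

For $n\ge5$ we take $x_0=1$. The sequence $F_n(1)$ is increasing, as observed by Teicher~\cite{teicher}. Indeed,
\[
F_{n+1}(1)-F_n(1)=\int_n^{n+1}\frac{\eu^{-\lambda}\lambda^n}{n!}\,d\lambda-\frac{\eu^{-(n+1)}(n+1)^n}{n!}\ge0,
\]
because the integrand is decreasing. Hence $F_n(1)\ge F_5(1)>0.38$. At $x=1$ we have $\bE(X-n)^+=n\Pr[X=n]$, and Stirling's bound gives $\Pr[X=n]\le1/\sqrt{2\pi n}$. By \eqref{eq:D},
\[
D_n(1)=\Pr[X=n]-\frac{F_n(1)}{n}\le\frac{0.4}{\sqrt n}-\frac{0.38}{n}.
\]
The right side decreases for $n\ge5$ and is below $0.103$ at $n=5$. On the other hand, $D_1(1)=3/\eu-1>0.103$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bip}]
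If $t_u\in\{1,\infty\}$, Lemma~\ref{lem:accept} gives the factor $1-\eu^{-\gamma}=0.4685\ldots$. Otherwise let $t_u=n+1$ and $\Delta=D_n-D_1$. The function $k(\tau)=\eu^{-\tau}/\rho'(\tau)$ is positive and decreasing. Integration by parts and Lemma~\ref{lem:poisson} give
\[
\int_0^\gamma\eu^{-\tau}\big(F_n(\rho(\tau))-F_1(\rho(\tau))\big)\,d\tau
=k(\gamma)\Delta(\rho(\gamma))-\int_0^\gamma k'(\tau)\Delta(\rho(\tau))\,d\tau\le0.
\]
We may therefore replace $F_n$ by $F_1$ in Lemma~\ref{lem:accept}. Next,
\[
\frac{d}{d\tau}F_1(\rho(\tau))=\tau\Big(1+\frac\tau3\Big)\Big(1+\frac{2\tau}3\Big)\eu^{-\tau-\tau^2/3}\le\tau,
\]
so $F_1(\rho(\tau))\le\tau^2/2$. The edge $e$ is thus matched with probability at least
\[
z_e\int_0^\gamma\eu^{-\tau}\Big(1-\frac{\tau^2}{2}\Big)\,d\tau=\eu^{-\gamma}\Big(\gamma+\frac{\gamma^2}{2}\Big)z_e=(0.4421\ldots)\,z_e.\qedhere
\]
\end{proof}

\end{document}
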